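# The Least Coupled Explanation of Confounding and Collider Biases

Claude

*Autonomous unpublished manuscript*

## Abstract

Confounding and collider biases are called coupled when an unmeasured confounder also acts directly on sample selection. Recent work treats this case with a selection model whose logit is the sum of an instrument term and a term in the outcome and the confounder. We ask what the data reveal about the coupling itself. When the instrument moves the response rate over any interval, we find every latent model that fits the data. One such model, unique up to a shift of the logit, generates all the others, and they correspond one-to-one to the unbounded complete Bernstein functions that vanish at zero. We construct this *least coupled model* by uniformizing a Riemann surface determined by the observed law. It simultaneously minimizes the partial $R^2$ of the confounder on selection, their conditional mutual information, and the Rosenbaum and Tan sensitivity parameters, so it gives sharp lower bounds on all four. Under a nonparametric separation condition it is the true model, and the whole latent selection mechanism is identified. For a monotone scalar instrument, we give a strongly consistent estimator of it.

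## 1 Introduction

Observational studies face two distinct threats. A hidden variable $\mathbf U$ may affect both the treatment $T$ and the outcome $Y$, and the indicator $S$ of whether $Y$ is recorded may depend on both. The paper *Identification and Estimation of Treatment Effects under Coupled Confounding and Collider Biases*, cited below as DDIV, studies what happens when there is also an arrow $\mathbf U\to S$. With covariates $\mathbf X$ and a Selection Instrumental Variable (SIV) $V$, it assumes

$$\operatorname{logit}\mathbb P(S=1\mid \mathbf U,\mathbf X,T,V,Y)=q(\mathbf X,T,V)+h(\mathbf U,\mathbf X,T,Y),$$

where $q$ and $h$ are unknown. Removing $\mathbf U$ from $h$ gives the uncoupled model of Sun et al. (2018).

In the running example of DDIV, $Y$ is an exam grade, $V$ is an incentive to report it, and $\mathbf U$ is willingness to learn. An analyst would like to know whether willingness affects reporting among students with the same grade, and how strongly. This is our question: **how much coupling do the data force?**

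Neither $q$, nor $h$, nor the law of $\mathbf U$ is known, and each student responds only once. One might therefore expect many incomparable explanations, with each measure of coupling minimized by a different one. We show that a single explanation lies below all the others. Our contributions are as follows.

- We describe the entire identified set. Every model that fits the data is obtained from one least coupled model by an explicit splitting of its latent types (Theorem 3.1).
- We derive sharp bounds on the strength of coupling, on the conditional odds ratio of the instrument, and on the share of defiers (Theorem 3.2 and Corollary 3.3).
- We prove that $q$ and the joint law of $(Y,h)$ are identified up to a shift in a large nonparametric class. It contains all uncoupled models, correlated Gaussian models, and latent class models with distinct outcome laws (Theorem 3.5).
- We estimate the least coupled model consistently, and give a finite-sample lower confidence bound on the instrument's effect that converges to the sharp bound (Theorem 4.2).

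Related work, including the origins of the analytic tools, is discussed in Appendix A.

## 2 Preliminaries

### 2.1 Problem Setup

We fix a stratum of $(\mathbf X,T)$ and drop it from the notation. The outcome is real-valued, and the observed data are $(V,S,SY)$. All identified sets refer to the law of these data. Write

$$m_v(B)=\mathbb P(S=1,\,Y\in B\mid V=v),\qquad p(v)=m_v(\mathbb R),$$

where $B$ ranges over Borel sets. The following assumptions hold throughout.

**Assumption 2.1. Valid SIV.** $V$ is independent of $(\mathbf U,Y)$.

**Assumption 2.2. Separable Selection.** $\operatorname{logit}\mathbb P(S=1\mid \mathbf U,Y,V)=q(V)+h(\mathbf U,Y)$ for measurable real functions $q$ and $h$.

**Assumption 2.3. Rich SIV.** The support of the law of $p(V)$ has an accumulation point in $(0,1)$.

The first two are the assumptions that DDIV uses to correct for selection. The third holds if the response rate varies over an interval, however short. Section 5.3 shows that it cannot be dropped.

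Put $a(v)=e^{q(v)}$ and $W=e^{-h(\mathbf U,Y)}$. A unit of latent type $W$ is selected with probability

$$\pi_v=\frac{a(v)}{a(v)+W}.$$

**Definition 2.4. Compatible Model.** A *model* is a pair $M=(q,\mu)$, where $\mu$ is a law for $(Y,W)$ on $\mathbb R\times(0,\infty)$. Its transforms are

$$F_B(z)=\mathbb E_\mu\Big[\frac{z}{z+W};\,Y\in B\Big],\qquad F=F_{\mathbb R}.$$

It is *compatible* if, for every $B$, we have $F_B(a(v))=m_v(B)$ for almost every $v$.

Every model satisfies Assumptions 2.1 and 2.2 with $\mathbf U=W$. We fix a version of $p$ with values in $(0,1)$ and use the version $a=F^{-1}\circ p$ in each compatible model. A *shift* replaces $(q,h)$ by $(q+c,h-c)$ and changes no selection probability.

### 2.2 Measures of Coupling

Let $\bar\pi(V,Y)=\mathbb P(S=1\mid V,Y)$ be the selection score. A model is *uncoupled* if $W$ is a function of $Y$, or equivalently if $\pi_V=\bar\pi(V,Y)$. We use four measures of departure from this case.

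- The partial $R^2$, in the spirit of Cinelli and Hazlett (2020), is
$$\kappa=\frac{\mathbb E\operatorname{Var}(\pi_V\mid V,Y)}{\mathbb E\operatorname{Var}(S\mid V,Y)}.$$
- The conditional mutual information is $\mathcal I=\mathcal I(S;\mathbf U\mid V,Y)$.
- Following Rosenbaum (1987), $\Gamma\in[1,\infty]$ is the least constant such that, for almost every $y$, the law of $W$ given $Y=y$ is carried by an interval $[w_y,\Gamma w_y]$. It is infinite if there is no such constant.
- Following Tan (2006), $\Lambda=\operatorname{ess\,sup}\exp|\operatorname{logit}\pi_V-\operatorname{logit}\bar\pi(V,Y)|$.

We also consider $\Delta(v,v')=q(v)-q(v')$, the log odds ratio of the instrument for an individual unit.

### 2.3 Complete Bernstein Functions

Let $\mathbb H$ be the open upper half-plane. A *Complete Bernstein Function* (CBF) has the form

$$f(z)=c_0+c_1z+\int_{(0,\infty)}\frac{z}{z+w}\,\sigma(dw),$$

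where $c_0,c_1\ge0$ and $\sigma$ is a positive measure with $\int(1+w)^{-1}\sigma(dw)<\infty$. We use the following classical result (Schilling et al., 2012, Chapter 6).

**Theorem 2.5.** *A function $f:(0,\infty)\to[0,\infty)$ is a CBF if and only if it extends holomorphically to $\mathbb C\setminus(-\infty,0]$ with $\operatorname{Im}f\ge0$ on $\mathbb H$. The triple $(c_0,c_1,\sigma)$ is determined by $f$.*

Three properties follow from the formula.

- **(P1)** A nonconstant CBF has positive derivative on $(0,\infty)$ and maps $\mathbb H$ into $\mathbb H$.
- **(P2)** The function $f(a)/a$ has strictly negative derivative on $(0,\infty)$ unless $f$ is *linear*, meaning $f(z)=c_1z$.
- **(P3)** If $f(0+)=0$ and $f(\infty)<\infty$, then $c_0=c_1=0$ and $\sigma$ has mass $f(\infty)$.

## 3 Theory

### 3.1 The Identified Set

Let $\mathcal C$ be the set of CBFs $\varphi$ with $\varphi(0+)=0$ and $\varphi(\infty)=\infty$. For $\varphi\in\mathcal C$ and $w>0$, Theorem 2.5 shows that $\varphi/(\varphi+w)$ is a CBF. By (P3), there is a unique probability measure $K_\varphi(w,\cdot)$ on $(0,\infty)$ such that

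$$\frac{\varphi(z)}{\varphi(z)+w}=\int\frac{z}{z+x}\,K_\varphi(w,dx).\tag{1}$$

Uniqueness makes $K_\varphi$ weakly continuous in $w$, so it is a Markov kernel.

The *splitting* $M^\varphi$ of a model $M$ keeps $Y$, replaces $W$ by a draw from $K_\varphi(W,\cdot)$, and replaces $a$ by $\varphi^{-1}\circ a$. By (1), its transforms are $F_B\circ\varphi$. Hence $M$ and $M^\varphi$ generate the same data. Linear functions $\varphi$ give the shifts.

Our main theorem says that all compatible models are splittings of a single one.

**Theorem 3.1.** *There is a compatible model $M^*$ such that $\varphi\mapsto(M^*)^\varphi$ is a bijection from $\mathcal C$ onto the set of all compatible models. It is unique up to a shift.*

*Proof.* The data determine the analytic curve $p(v)\mapsto m_v$. We continue this curve as far as all its coordinates keep nonnegative imaginary part, which gives a Riemann surface. Every compatible model maps $\mathbb H$ into this surface, and therefore factors through its universal cover. We then show that the cover is itself a model. The full proof is in Appendices B.1 and B.2. $\square$

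We call $M^*$ the *least coupled model* and mark its features with a star.

### 3.2 Sharp Bounds

**Theorem 3.2.** *All compatible models have the same law of $Y$ and the same selection score. Moreover:*

1. *For every compatible $M$, every $v$, and every continuous convex $\Psi:[0,1]\to\mathbb R$,*
$$\mathbb E_{M^*}[\Psi(\pi_v)\mid Y=y]\le\mathbb E_M[\Psi(\pi_v)\mid Y=y]\quad\text{for almost every }y.$$
2. *$M^*$ simultaneously minimizes $\kappa$, $\mathcal I$, $\Gamma$ and $\Lambda$ over compatible models.*
3. *The identified set of $\kappa$ is $[\kappa^*,1)$. If $p(v)>p(v')$, the identified set of $\Delta(v,v')$ is $[\Delta^*(v,v'),\infty)$. In both cases, only shifts of $M^*$ attain the left endpoint.*

*Proof.* By (1), splitting is a mean-preserving spread of $\pi_v$ given $Y$. The functions $z^\gamma$ with $0<\gamma\le1$ fill out the intervals. See Appendix B.3. $\square$

Thus the data can establish coupling, but they can never exclude it. They establish it exactly when $\kappa^*>0$, that is, when $\operatorname{logit}\bar\pi(v,y)$ is not additive in $v$ and $y$.

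The theorem also sharpens the familiar attenuation bound $\Delta(v,v')\ge\operatorname{logit}p(v)-\operatorname{logit}p(v')$. The function $F^*/(1-F^*)$ is a CBF, and it is linear only if $W^*$ is constant. By (P2), our bound is strictly larger whenever $Y$ and $W$ are dependent.

Tchetgen Tchetgen (2024) studies the same logistic model for treatment uptake, with potential indicators $S^v$ that are independent given the latent variables. A *defier* has $S^{v'}=1$ and $S^v=0$ although $p(v)>p(v')$. For a binary instrument, that paper gives Fréchet bounds on the share of defiers. For a rich instrument we obtain the exact identified set.

**Corollary 3.3.** *Under this conditional independence, the identified set of the share of defiers is*

$$\Big(0,\ \frac{p(v)-p(v')}{e^{\Delta^*(v,v')}-1}\Big].$$

*The same holds when $S$ is a treatment and $Y^S$ is observed in both arms. In that case, $M^*$ is the least coupled model for the outcome $(J,Y^J)$, where $J$ is an independent fair coin.*

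The proof is in Appendix B.3.

### 3.3 Point Identification

We next ask when the least coupled model is the true one. Let $Q_w$ be the law of $Y$ given $W=w$. Call two laws *comparable* if $cQ\le Q'\le Q/c$ for some $c>0$.

**Condition 3.4. Separation.** There is a Borel set $N$ with $\mathbb P(W\in N)=1$ for which one of the following holds:

1. $Q_w$ and $Q_{w'}$ are not comparable for any distinct $w,w'\in N$.
2. The law of $W$ is singular with respect to Lebesgue measure, and $Q_w\ne Q_{w'}$ for all distinct $w,w'\in N$.

**Theorem 3.5.** *A compatible model that satisfies Condition 3.4 is a shift of $M^*$. Hence, among all models satisfying the condition, $q$ and the joint law of $(Y,h(\mathbf U,Y))$ are identified up to a shift. In particular, $\kappa$, $\mathcal I$, $\Gamma$ and $\Lambda$ are identified in this class.*

*Proof.* The absolutely continuous part of $K_\varphi$ produces types with comparable outcome laws. The singular part produces types with equal outcome laws, unless $\varphi$ is linear. See Appendix B.4. $\square$

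Every uncoupled model satisfies alternative 1, because its laws $Q_w$ are mutually singular. So does every model in which $(Y,h)$ is Gaussian with nonzero correlation. Alternative 2 covers finitely or countably many latent classes with distinct outcome laws, even when $Y$ is binary. The analyst need not know which case applies.

## 4 Methodology

By Theorem 3.2, $M^*$ is the compatible model in which the instrument is weakest. We can therefore estimate it without computing the Riemann surface.

**Assumption 4.1. Monotone SIV.** $V$ has support $[0,1]$, the function $p:[0,1]\to(0,1)$ is continuous, nondecreasing and nonconstant, and $Y\in[0,1]$.

This implies Assumption 2.3. The restriction on $Y$ can always be met by a monotone transformation. We normalize $q^*(0)=0$ and observe $n$ independent units.

**Stage 1.** Fix $\alpha\in(0,1)$. Let $\mathcal M_n$ be the set of models with $Y\in[0,1]$, $q$ nondecreasing and $q(0)=0$ that satisfy

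$$\Big|\frac1n\sum_{i:V_i\le V_j}\Big(S_iY_i^k-\int\frac{y^k\,a(V_i)}{a(V_i)+w}\,d\mu(y,w)\Big)\Big|\le\varepsilon_n:=\sqrt{\frac{\log(2n^4/\alpha)}{2n}}\tag{2}$$

for all $1\le j\le n$ and $0\le k<n$.

**Stage 2.** Put $\hat\Delta_n=\inf\{q(1):(q,\mu)\in\mathcal M_n\}$. If $\mathcal M_n$ is nonempty, choose any $(\hat q_n,\hat\mu_n)\in\mathcal M_n$ with $\hat q_n(1)\le\hat\Delta_n+1/n$.

**Theorem 4.2.** *Suppose Assumption 4.1 holds.*

1. *For each $n$, with probability at least $1-\alpha$, we have $\hat\Delta_n\le\Delta^*(1,0)$. Hence $\hat\Delta_n\le\Delta(1,0)$ in every compatible model.*
2. *Almost surely, $\hat\Delta_n\to\Delta^*(1,0)$, $\hat q_n\to q^*$ uniformly, and $\hat\mu_n\to\mu^*$ weakly.*

*Proof.* Hoeffding's inequality places $M^*$ in $\mathcal M_n$. Every limit point of the estimator factors through $M^*$, and minimality forces the factor to be the identity. See Appendix B.5. $\square$

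In particular, the first marginal of $\hat\mu_n$ consistently estimates the outcome law in the full stratum, whether or not $M^*$ is the true model.

## 5 Examples

### 5.1 Coupling That Leaves No Trace

Let $Y$ be binary and nondegenerate. Given $Y=0$, let $W$ equal $1$ or $6$ with probabilities $\lambda$ and $1-\lambda$. Given $Y=1$, let $W$ equal $2$ or $9$ with probabilities $3/7$ and $4/7$. This model has $\Gamma=6$ for $0<\lambda<1$. The odds of selection given $Y=0$ and $Y=1$ are

$$\frac{a(a+1+5\lambda)}{(6-5\lambda)a+6}\qquad\text{and}\qquad\frac{a(a+5)}{6(a+3)}.$$

At $\lambda=4/5$ they equal $\varphi(a)/2$ and $\varphi(a)/6$, where $\varphi(z)=z+2z/(z+3)\in\mathcal C$. The model is then a splitting of an uncoupled model, and $\Gamma^*=1$.

For every other $\lambda$, we have $\Gamma^*=6$. To see this, note that $W$ is discrete, so $W^*$ is a function of $W$ by Appendix B.4. Types split from the same value of $W^*$ have the same outcome law, and a nonlinear $\varphi$ splits every value. The only possible nontrivial grouping is therefore $\{1,6\},\{2,9\}$. It would make the two odds proportional, which forces $\lambda=4/5$.

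### 5.2 Distinct Outcome Laws Are Not Enough

Split an uncoupled binary model with types $w_0\ne w_1$ by $\varphi(z)=\sqrt z$. By (4) below, the odds of $Y=1$ given $W=x$ are proportional to $(x+w_0^2)/(x+w_1^2)$. The laws $Q_x$ are all distinct, yet the model is not least coupled. Singularity therefore cannot be omitted from alternative 2 of Condition 3.4.

### 5.3 A Finite Instrument

Let $a(V)$ take distinct values $a_1,\dots,a_L$. Let $Y$ be binary and let $W$ take $L+1$ values, with every cell of $(Y,W)$ having positive probability.

The functions $1$ and $a_l/(a_l+w)$, for $1\le l\le L$, are linearly independent on these values. Indeed, a nontrivial combination has a nonzero numerator of degree at most $L$. Hence some signed measure $\nu$ on the values has mass one and satisfies $\int a_l/(a_l+w)\,d\nu=0$ for every $l$.

For small $\epsilon$, add $\epsilon\nu$ to the cells with $Y=1$ and subtract it from those with $Y=0$. The data are unchanged, but $\mathbb P(Y=1)$ moves by $\epsilon$. Since splitting preserves the law of $Y$, Theorem 3.1 fails here. The example also shows that the first step in the proof of Theorem 3.3 of DDIV, identification of the outcome law, needs an additional hypothesis such as Assumption 2.3.

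### 5.4 The Demand Benchmark

In the low-dimensional Demand simulation of DDIV, $Y$ equals $U$ plus a function of the treatment and the observed covariates. Within a stratum, $U$ is thus a function of $Y$. The benchmark has $\kappa=0$ whatever the coefficient of $U$ in its selection equation.

## 6 Conclusion

Under separable logistic selection with a rich instrument, the data determine a unique least coupled model, and the remaining ambiguity is exactly one complete Bernstein function. This model supplies sharp lower bounds on coupling, equals the truth under separation, and can be estimated consistently.

The results have two main limitations. (1) They use the selection model within one stratum. Restrictions that link strata or involve a treatment instrument leave the lower bounds valid, but may tighten them. (2) The estimator solves a nonconvex problem, and we give neither an efficient algorithm nor a convergence rate.

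## A Related Work

**Selection instruments.** Sun et al. (2018) study identification in the uncoupled separable model, and DDIV adds the confounder. Zhang et al. (2025) allow a hidden variable in a multiplicative selection model. These papers target the outcome law or a treatment effect. Identification by analytic continuation appears in Fox et al. (2012), Arellano and Bonhomme (2017), and Kim (2026). Lemma B.1 is an instance of that idea, and we claim no novelty for it.

**Equivalent latent models.** The attenuation of logistic coefficients by heterogeneity is classical (Neuhaus et al., 1991). The bridge distribution of Wang and Louis (2003) is the splitting by $z^\gamma$. Ridder (1990) finds an ambiguity by power transformations in duration models. To our knowledge, neither the full equivalence class of the logistic selection model nor the existence of its least element has been described.

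**Lower bounds on hidden bias.** De Bartolomeis et al. (2024) bound confounding strength from below using a randomized trial. Olivas-Martinez and Tchetgen Tchetgen (2026) use a discrete instrument to refute values of a marginal sensitivity parameter, which measures the dependence of treatment on a potential outcome. Our bounds concern the latent dependence that remains after conditioning on the outcome, and one model attains them all.

**Analytic tools.** The closest mathematical precedent is due to Eremenko and Rubel (1996), who prove that any family of nonconstant entire functions has a greatest common right factor under composition. Factorization through Blaschke products and covering maps also appears in Cowen (1978). Proposition B.2 is a result of this type for CBFs. It must preserve positivity and a real boundary arc, and it compares parametrizations that are initially related only on an interval. Our surface is a vector-valued version of the Weierstrass–Weyl analytic configuration. The measures $K_\varphi(w,\cdot)$ are reweighted Aleksandrov–Clark measures, and Appendix B.4 uses the Aronszajn–Donoghue description of their singular parts (Simon, 2005, Chapters 11–12).

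## B Proofs

### B.1 The Factorization

**Lemma B.1.** *The real-analytic function $g_B=F_B\circ F^{-1}$ on $(0,1)$ is the same for all compatible models. It satisfies $g_B(0+)=0$ and $g_B(1-)=\mathbb P(Y\in B)$.*

*Proof.* The map $F$ is a real-analytic diffeomorphism from $(0,\infty)$ onto $(0,1)$. Compatibility says that $g_B(p(V))=m_V(B)$ almost surely. By continuity, the functions $g_B$ of two compatible models agree on the support of $p(V)$ in $(0,1)$. By Assumption 2.3 they agree everywhere. The limits follow from dominated convergence. $\square$

A *representation* is a family $(F_B)$ of CBFs, indexed by Borel sets, such that $F=F_{\mathbb R}$ is nonconstant, maps $(0,\infty)$ into $(0,1)$, and satisfies $F_B=g_B\circ F$ there. Every compatible model gives a representation.

**Proposition B.2.** *There is a representation $(F_B^*)$, with $F^*$ mapping $(0,\infty)$ onto $(0,1)$, that has the following property. For every representation $(F_B)$, there is a nonconstant CBF $\varphi$ with $F_B=F_B^*\circ\varphi$ for all $B$.*

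*Proof.* **Step 1: the surface.** An *element* is a family $G=(G_B)$ of holomorphic functions on a common disc around a base point, with $\operatorname{Im}G_B\ge0$ for all $B$ and $G_{\mathbb R}$ nonconstant. Two elements are equivalent if they agree near their base points after a biholomorphic change of parameter that matches those points.

Every element has a normal form, in which the base point is $0$ and

$$G_{\mathbb R}(t)=\zeta+t^k\qquad\text{on }\{|t|^k<r\}.$$

This parameter is unique up to multiplication by a $k$th root of unity. The $k$th roots of unity $\omega$ with $G(\omega t)\equiv G(t)$ form a group, say of order $d$. Call $G$ *reduced* if $d=1$. In general $G(t)=\tilde G(t^d)$, where $\tilde G$ is reduced, and the class of $\tilde G$ depends only on the class of $G$.

Let $\Sigma$ be the set of classes of reduced elements, and let $x_B:\Sigma\to\mathbb C$ give the value of $G_B$ at the base point. For a family $G$ as above on any domain, let $\iota_G(t)\in\Sigma$ be the class of its reduction at $t$. Then $x_B\circ\iota_G=G_B$.

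We take as charts the maps $\iota_G$ for $G$ reduced and in normal form. Such a $G$ is reduced at every point of its disc, because $G_{\mathbb R}'\ne0$ away from $0$.

*Each chart is injective.* If $\iota_G(t)=\iota_G(t')$, then $t'=\omega t$ with $\omega^k=1$. When $t\ne0$, the change of parameter preserves $G_{\mathbb R}$, so it is $s\mapsto\omega s$. Thus $G(\omega s)=G(s)$ near $t$, and hence on the whole disc. This forces $\omega=1$.

*The charts are compatible.* If $\iota_G(t)=\iota_{G'}(t')$, then $G=G'\circ\psi$ near $t$ for a local biholomorphism $\psi$ with $\psi(t)=t'$. Hence $\iota_G=\iota_{G'}\circ\psi$ near $t$. Overlaps are therefore open, and transition maps are holomorphic.

*The topology is Hausdorff.* Points with different values of $x_{\mathbb R}$ are separated by that continuous function. For two points with the same value, take reduced normal forms $G,G'$ with exponents $k,k'$ and the same $r$. Suppose their charts meet. The overlap is open, so $\iota_G(t_0)=\iota_{G'}(t_0')$ for some nonzero $t_0,t_0'$. Choose $s_0$ with $s_0^{k'}=t_0$, and put $\omega=t_0'/s_0^k$. Then $\omega^{k'}=1$, and

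$$G(s^{k'})=G'(\omega s^k)$$

holds near $s_0$, hence throughout $\{|s|^{kk'}<r\}$. At $s=0$, the two sides reduce to the classes of $G$ and $G'$. The two points therefore coincide.

Each component of $\Sigma$ is thus a Riemann surface, and the functions $x_B$ are holomorphic. Every map $\iota_G$ is holomorphic, since locally it is $t\mapsto t^d$ followed by a chart.

**Step 2: the cover.** Let $(F_B^0)$ come from the true model, and let $\iota_0:\mathbb H\to\Sigma$ be its map. Let $\Sigma_0$ be the component containing $\iota_0(\mathbb H)$.

The function $x_{\mathbb R}$ is nonconstant on $\Sigma_0$ and has nonnegative imaginary part. By Liouville's theorem, the universal cover of $\Sigma_0$ is neither the plane nor the sphere. The uniformization theorem therefore gives a holomorphic covering $\rho:\mathbb H\to\Sigma_0$. Put $F_B^*=x_B\circ\rho$, and lift $\iota_0$ to a holomorphic map $\varphi_0:\mathbb H\to\mathbb H$. Then, on $\mathbb H$,

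$$F_B^0=F_B^*\circ\varphi_0,\qquad \operatorname{Im}F_B^*\ge0,\qquad\operatorname{Im}F^*>0.$$

**Step 3: the boundary arc.** As $z\in\mathbb H$ approaches a point of $(0,\infty)$, we have $\operatorname{Im}F^0(z)\to0$. Hence $\varphi_0(z)$ leaves every compact subset of $\mathbb H$. Equivalently, the Cayley transform of $\varphi_0(z)$ tends to one in modulus.

By Schwarz reflection, $\varphi_0$ extends across $(0,\infty)$ as a holomorphic map to the sphere, and it sends this interval into the circle $\mathbb R\cup\{\infty\}$. It is locally biholomorphic there, since it sends the upper side into $\mathbb H$. Consequently $F_B^*=F_B^0\circ\varphi_0^{-1}$ extends across each point $\varphi_0(a)$, $a>0$, with boundary value $F_B^0(a)$.

Since $F^0$ is injective on $(0,\infty)$, so is $\varphi_0$. Its image is therefore a proper open arc of the circle.

The complement of this arc is not a single point. If it were, we could move that point to $\infty$ by an automorphism of $\mathbb H$. Then $F^*$ would extend across all of $\mathbb R$ with values in $(0,1)$. By the Nevanlinna representation, a holomorphic self-map of $\mathbb H$ with real continuous boundary values on all of $\mathbb R$ is affine and nonconstant. This contradicts boundedness on $\mathbb R$.

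The arc thus has two distinct endpoints. After composing $\rho$ with an automorphism of $\mathbb H$, we may assume that it is $(0,\infty)$. Then $\varphi_0$ is an increasing real-analytic diffeomorphism of $(0,\infty)$, and $F_B^*=F_B^0\circ\varphi_0^{-1}\ge0$ on that interval. By reflection and Theorem 2.5, each $F_B^*$ is a CBF. So $(F_B^*)$ is a representation, and $F^*$ maps $(0,\infty)$ onto $(0,1)$.

**Step 4: universality.** Let $(F_B)$ be any representation, with map $\iota:\mathbb H\to\Sigma$. On $(0,\infty)$, the function $\psi=(F^0)^{-1}\circ F$ is real-analytic with positive derivative, and $F_B=F_B^0\circ\psi$.

On a small disc around $1$, the function $\psi$ extends biholomorphically and maps the upper half-disc $D^+$ into $\mathbb H$. The identities $F_B=F_B^0\circ\psi$ persist there, so

$$\iota=\iota_0\circ\psi=\rho\circ\varphi_0\circ\psi\quad\text{on }D^+.$$

In particular, $\iota(\mathbb H)\subset\Sigma_0$. Since $\mathbb H$ is simply connected, $\iota$ has a lift $\varphi:\mathbb H\to\mathbb H$ that equals $\varphi_0\circ\psi$ on $D^+$.

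The function $\varphi_0\circ\psi$ is positive and real-analytic on all of $(0,\infty)$. It extends to a union of discs centred on that interval and covering it. The upper half of this union is connected, so the extension agrees with $\varphi$ there. By reflection and Theorem 2.5, $\varphi$ is a nonconstant CBF. Finally, $F_B=x_B\circ\iota=F_B^*\circ\varphi$. $\square$

### B.2 Proof of Theorem 3.1

**Existence.** By Lemma B.1 and (P3),

$$F_B^*(z)=\int\frac z{z+w}\,\sigma_B(dw),$$

where $\sigma_B$ has mass $\mathbb P(Y\in B)$. The map $B\mapsto g_B$ is finitely additive, so $B\mapsto\sigma_B$ is finitely additive by uniqueness. It is countably additive because $\sigma_B(C)\le\mathbb P(Y\in B)$ for every Borel set $C$.

The function $(y,w)\mapsto\sigma_{(-\infty,y]}((0,w])$ has nonnegative rectangle increments, and its margins are distribution functions. It is therefore the distribution function of a law $\mu^*$ with $\mu^*(B\times C)=\sigma_B(C)$.

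Put $a^*=(F^*)^{-1}\circ p$. Then $F_B^*(a^*(v))=g_B(p(v))=m_v(B)$ almost everywhere. Hence $M^*=(\log a^*,\mu^*)$ is compatible, and so are its splittings.

**Bijection.** Let $M$ be compatible. Proposition B.2 gives $F_B=F_B^*\circ\varphi$. Necessarily $\varphi=(F^*)^{-1}\circ F$, so $\varphi$ is unique, belongs to $\mathcal C$, and satisfies $\varphi\circ a=a^*$. The models $M$ and $(M^*)^\varphi$ have the same index and the same transforms. They are equal by Theorem 2.5.

**Uniqueness.** Suppose $M'$ has the same property. Then $M'=(M^*)^\varphi$ and $M^*=(M')^\chi$ for some $\varphi,\chi\in\mathcal C$, and $\varphi\circ\chi$ is the identity. Thus

$$1=\frac{\varphi(\chi(a))}{\chi(a)}\cdot\frac{\chi(a)}a.$$

Both factors are positive and nonincreasing, so both are constant. Hence $\varphi$ is linear. $\square$

### B.3 Proofs of Theorem 3.2 and Corollary 3.3

**The theorem.** Let $M=(M^*)^\varphi$. Draw $(Y,W^*)$ from $\mu^*$, then draw $W$ from $K_\varphi(W^*,\cdot)$. Equation (1) at $z=a(v)$ gives

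$$\mathbb E[\pi_v\mid Y,W^*]=\pi_v^*.\tag{3}$$

The two models therefore share the law of $Y$ and the selection score. Part 1 follows from Jensen's inequality.

Let $\eta$ be the binary entropy. Since $\mathcal I=\mathbb E\eta(\bar\pi)-\mathbb E\eta(\pi_V)$ and $\eta$ is concave, $\mathcal I^*\le\mathcal I$. By (3), any interval that contains $\pi_v$ almost surely given $Y=y$ also contains $\pi_v^*$. Passing to logits gives $\Gamma^*\le\Gamma$ and $\Lambda^*\le\Lambda$.

The law of total variance gives

$$1-\kappa=\frac{\mathbb E[\pi_V(1-\pi_V)]}{\mathbb E[\bar\pi(1-\bar\pi)]}>0.$$

The denominator is the same in all compatible models. Writing $a=a(v)$ and $a^*=\varphi(a)$, the chain rule gives

$$\mathbb E[\pi_v(1-\pi_v)]=aF'(a)=\frac{a\varphi'(a)}{\varphi(a)}\,\mathbb E[\pi_v^*(1-\pi_v^*)].$$

By (P2), the ratio $a\varphi'(a)/\varphi(a)$ is less than one everywhere unless $\varphi$ is linear. Hence $\kappa\ge\kappa^*$, with equality only for shifts.

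The same ratio is $d\log a^*/d\log a$. Integrating it gives $\Delta^*(v,v')\le\Delta(v,v')$ when $p(v)>p(v')$, with the same equality case.

Finally, $\varphi(z)=z^\gamma$ belongs to $\mathcal C$ for $0<\gamma\le1$. It gives $1-\kappa=\gamma(1-\kappa^*)$ and $\Delta=\Delta^*/\gamma$, which fills both intervals. $\square$

**The corollary.** We have $\pi_v(1-\pi_{v'})=e^{\Delta}\pi_{v'}(1-\pi_v)$, and the two products $\pi_v(1-\pi_{v'})$ and $\pi_{v'}(1-\pi_v)$ differ by $\pi_v-\pi_{v'}$. The share of defiers is therefore $(p(v)-p(v'))/(e^\Delta-1)$. Part 3 of the theorem gives the first claim.

In the two-arm model, Assumptions 2.1 and 2.2 hold with $(Y^0,Y^1)$ in place of $Y$. The observed quantity $\mathbb E[1-\pi_v;Y^0\in B]$ is a real-analytic function of $p(v)$, with limit $\mathbb P(Y^0\in B)$ at zero. As in Lemma B.1, this limit is identified. The data thus determine $\mathbb E[\pi_v;\tilde Y\in\cdot\,]$, where $\tilde Y=(J,Y^J)$ is coded as a real variable. Every compatible two-arm model gives a compatible selection model for $\tilde Y$.

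Conversely, any compatible selection model for $\tilde Y$ has the same law of $\tilde Y$. It also has $F_{\{J=1\}}=F/2$ by Lemma B.1, so $J$ is independent of $W$. Join the two conditional laws given $J$ along their common $W$-marginal. This yields a two-arm model with the same index and the same data. The two problems therefore have the same identified set for $\Delta$. $\square$

### B.4 Proof of Theorem 3.5

We use the classical boundary theorems of Fatou and de la Vallée Poussin (see Simon, 2005, Chapter 11):

- A holomorphic self-map of $\mathbb H$ has finite vertical limits at Lebesgue-almost every real point.
- The Poisson integral of a positive measure tends vertically to the density of its absolutely continuous part almost everywhere. It tends to $+\infty$ almost everywhere with respect to the singular part.

Let $M=(M^*)^\varphi$, and construct $(Y,W^*,W)$ as in Appendix B.3. For $x>0$, put $b(x)=\lim_{\epsilon\downarrow0}\varphi(-x+i\epsilon)$ wherever this limit exists and is finite. Let $A=\{x:\operatorname{Im}b(x)>0\}$.

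Fix $w>0$ and let $f=\varphi/(\varphi+w)$. By (1),

$$\operatorname{Im}f(-x+i\epsilon)=\int\frac{\epsilon}{(u-x)^2+\epsilon^2}\;u\,K_\varphi(w,du).$$

If this tends to infinity, then $\varphi=wf/(1-f)$ tends to $-w$. So the singular part of $K_\varphi(w,\cdot)$ is carried by $\{b=-w\}$. The absolutely continuous part is carried by $A$, where its density is

$$\frac{w\,\operatorname{Im}b(x)}{\pi x\,|b(x)+w|^2}.\tag{4}$$

Here $\pi$ is the usual constant. It follows that $W^*=-b(W)$ almost surely on $\{W\notin A\}$, and that the law of $W$ is absolutely continuous on $A$.

By (4) and Bayes' rule, for almost every $x\in A$,

$$Q_x(B)=\frac{\mathbb E[r_x(W^*);\,Y\in B]}{\mathbb E[r_x(W^*)]},\qquad r_x(w)=\frac w{|b(x)+w|^2}.$$

Since $b(x)$ is not real, the ratio of $r_x(w)$ to $w/(1+w)^2$ is bounded above and away from zero as $w$ varies. These laws $Q_x$ are therefore pairwise comparable.

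If $\mathbb P(W\in A)>0$, then $N$ contains two distinct such points, which contradicts alternative 1. The law of $W$ would also have a nonzero absolutely continuous part, which contradicts alternative 2. Hence $W^*=-b(W)$ almost surely.

Since $Y$ and $W$ are independent given $W^*$, we now have $Q_W=Q^*_{-b(W)}$ almost surely. Under either alternative, $x\mapsto Q_x$ is injective on $N$. Thus $b$ is injective on a Borel set $N'$ with $\mathbb P(W\in N')=1$.

For almost every value $w$ of $W^*$, the measure $K_\varphi(w,\cdot)$ is carried by $N'\cap\{b=-w\}$. It is therefore a point mass, say at $x$. Equation (1) gives $\varphi(z)=wz/x$, so $M$ is a shift of $M^*$. $\square$

### B.5 Proof of Theorem 4.2

Write $\Delta^*=q^*(1)>0$. The function $q^*=\log\circ(F^*)^{-1}\circ p$ is continuous and nondecreasing.

**Coverage.** Evaluate (2) at $M^*$ and condition on $V_1,\dots,V_n$. The summands are independent and centred, and each lies in an interval of length one. By Hoeffding's inequality, each of the $n^2$ constraints fails with probability at most $2e^{-2n\varepsilon_n^2}=\alpha/n^4$.

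Hence $M^*\in\mathcal M_n$ with probability at least $1-\alpha/n^2$. Together with Theorem 3.2, this proves part 1. By the Borel–Cantelli lemma, almost surely $M^*\in\mathcal M_n$ for all large $n$, so $\limsup\hat q_n(1)\le\Delta^*$.

**Limit points fit the data.** Work on the probability-one event on which this holds and on which, in addition:

- the empirical law of $V$ converges uniformly over intervals;
- the sample means of $\mathbf 1\{V\le v\}SY^k$ converge for all rational $v$ and all $k$.

By Helly's theorem and compactness, every subsequence has a further subsequence along which $\hat q_n\to q_\infty$ pointwise and $\hat\mu_n\to\mu_\infty$ weakly on $[0,1]\times[0,\infty]$. Here $0\le q_\infty\le\Delta^*$. Put $\hat a_n=e^{\hat q_n}$ and $a_\infty=e^{q_\infty}$, and define

$$F_B^\infty(z)=\int\mathbf 1\{y\in B\}\frac z{z+w}\,d\mu_\infty(y,w).$$

The integrand is zero at $w=\infty$. These functions are CBFs, even if $\mu_\infty$ charges $w=0$ or $w=\infty$.

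For each $k$, the function

$$\ell_{n,k}(v)=\int y^k\frac{\hat a_n(v)}{\hat a_n(v)+w}\,d\hat\mu_n$$

is nondecreasing with values in $[0,1]$. It converges pointwise to the corresponding function $\ell_{\infty,k}$. Its restriction to $[0,v]$ is a mixture of indicators of intervals, so the difference between its empirical and population integrals tends to zero. Passing to the limit in (2) gives

$$\mathbb E[\mathbf 1\{V\le v\}SY^k]=\mathbb E[\mathbf 1\{V\le v\}\ell_{\infty,k}(V)]$$

for all rational $v$ and all $k$. Finite measures on $[0,1]$ are determined by their moments. Hence $F_B^\infty(a_\infty(v))=m_v(B)$ for almost every $v$.

**Limit points equal $M^*$.** Since $p(V)$ is nondegenerate, $F^\infty$ is nonconstant. It maps $(0,\infty)$ onto an open subinterval of $(0,1)$. By continuity and the full support of $V$, this interval contains $p([0,1])$, and $F_B^\infty\circ(F^\infty)^{-1}=g_B$ on $p([0,1])$. Analyticity extends the identity to the whole interval. Thus $(F_B^\infty)$ is a representation.

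Proposition B.2 gives a nonconstant CBF $\varphi$ with $F_B^\infty=F_B^*\circ\varphi$. In particular, $\varphi(a_\infty(v))=a^*(v)$ on a dense set of $v$. Put $a_-=a_\infty(0+)$ and $a_+=a_\infty(1-)$. Then

$$\varphi(a_-)=1,\qquad\varphi(a_+)=e^{\Delta^*},\qquad 1\le a_-<a_+\le e^{\Delta^*}.$$

Consequently $\varphi(a_-)/a_-\le1\le\varphi(a_+)/a_+$. By (P2), $\varphi$ is the identity.

Theorem 2.5 now gives $\mu_\infty=\mu^*$, with no mass at $w=0$ or $w=\infty$. Also $q_\infty=q^*$ on a dense set. Monotonicity, continuity of $q^*$, and the bounds $0\le q_\infty\le\Delta^*$ extend this equality to all of $[0,1]$.

Every subsequence thus has a further subsequence with the same limit, so the whole sequence converges. Pointwise convergence of monotone functions to a continuous function on $[0,1]$ is uniform. Finally, $|\hat\Delta_n-\hat q_n(1)|\le1/n$ gives $\hat\Delta_n\to\Delta^*$. $\square$
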